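\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\T}{\mathcal T}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{\Large\textbf{Gaussian Multi-Layer Kernel Machines: Sharp Least-Squares Rates in the Number of Random Features per Hidden Coordinate}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multi-layer kernel machine alternates random Fourier features with trained linear maps. The trained maps can align with the random frequencies, and we determine the statistical cost of this alignment. We consider Gaussian features, fixed depth $L\ge2$, uniform design on $[0,1]^d$, and a fixed bound on the Frobenius norm of each weight matrix. Each layer has order $D\ge n$ features, and each hidden representation has dimension of order $m$, where $D/m=n^\beta$ up to logarithms. For every composition of Gaussian RKHS functions with norms below the bound, least squares has excess risk at most $n^{\kappa-1}$ up to logarithms. Here $\kappa$ is an explicit piecewise linear function of $\beta$, positive exactly when $\beta<1$. In that range we prove a matching lower bound at the zero function. A nearly parametric guarantee therefore needs about $n$ features per hidden coordinate. For the architecture of Dai and Zhong (2024), which has one, the rate under this constraint is $n^{-(d+2)/(2d+2)}$ at depth two and slower at greater depth, in place of their stated $n^{-1}$.
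\end{abstract}

\section{Introduction}

We observe $n$ independent pairs from the model
\begin{equation}\label{eq:model}
y_i=f^*(x_i)+\xi_i,\qquad i=1,\ldots,n,
\end{equation}
and wish to estimate $f^*$. When $f^*$ lies in a reproducing kernel Hilbert space (RKHS), the standard estimator is kernel ridge regression. Random Fourier features \citep{rahimi} reduce its cost, and \citet{rudi} show how many features suffice to preserve its rate.

\citet{dai} stack such features into a \emph{multi-layer kernel machine} (MLKM). Their Theorem~1 bounds the risk of least squares over the machine when $f^*$ is a composition of RKHS functions and the spectral densities are sub-Gaussian. For Gaussian kernels, it prescribes $D\simeq n\log n$ features per layer and states the rate $O_p(n^{-1})$.

A hidden layer differs from a single layer in one respect: its input is trained after its frequencies have been drawn. The feature map then needs to imitate the kernel on every input that training could produce. How well it can do so depends on the dimension $m$ of that input. In the MLKM, $m$ equals the number of features, so adding features does not bring the machine closer to the kernel model.

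In this paper we treat $m$ and $D\ge n$ as separate parameters. For Gaussian features and weights of bounded Frobenius norm, we find the worst-case rate of least squares, up to logarithms, when $D/m$ is a power of $n$. The rate is nearly $n^{-1}$ once $D/m$ reaches $n$, and polynomially slower for every smaller power. The loss already occurs at $f^*=0$. The exponent has one, two or three linear pieces in this range, according to the depth and the input dimension. Under Gaussian noise it is also the minimax exponent of the class of functions that the machine represents. Our results concern the exact least-squares minimizer with a fixed norm bound. Section~\ref{sec:norm} explains why we use the Frobenius norm in place of the norms printed by \citet{dai}.

The closest earlier results concern norm-bounded networks. For one hidden layer, entropy and minimax bounds are well developed \citep{makovoz,klusowski,siegel,ma}. Our exponent for $L=2$ and $m=D$ is the one familiar from the spectral Barron class of order one. For deep classes, width-free complexity bounds of order $n^{-1/2}$ are known for Frobenius-bounded networks \citep{golowich}, neural Hilbert ladders \citep{chen} and Gaussian kernel ladders \citep{gkl}. \citet{nakhleh} bound the entropy of deep variation spaces, and \citet{huang} describe fast rates for deep norm-constrained networks as largely open. These works do not address fixed random frequencies placed behind trained layers. That projections of a Gaussian sample can look far from Gaussian when the dimension is comparable to the sample size is known from projection pursuit \citep{bickel}. We use this effect, with the frequencies in the role of the sample.

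Section~\ref{sec:mlkm} describes the machine, Section~\ref{sec:est} states the rates, and Section~\ref{sec:comp} gives the two complexity results behind them. Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Multi-Layer Kernel Machines}\label{sec:mlkm}

\subsection{The model}
Let $\mathcal X=[0,1]^d$. Layer $l\in\{1,\ldots,L\}$ has an input of dimension $m_l$ and $D_l$ features,
\[
\phi_l(z)=\sqrt{2/D_l}\,\big(\cos(\omega_{lk}^\top z+b_{lk})\big)_{k=1}^{D_l},\qquad
\omega_{lk}\sim N(0,I_{m_l}),\quad b_{lk}\sim\mathrm{Uniform}[0,2\pi].
\]
All these variables are independent of each other and of the data. They are the random features of the kernel $\exp(-|z-z'|^2/2)$. With $m_1=d$, $m_{L+1}=1$ and $W_l\in\R^{m_{l+1}\times D_l}$, the machine is the class
\begin{equation}\label{eq:M}
\M=\Big\{x\mapsto W_L\phi_L\big(W_{L-1}\cdots\phi_2(W_1\phi_1(x))\big):\ \max_l\|W_l\|_F\le B\Big\}.
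\end{equation}
The architecture of \citet{dai} has $m_l=D_l$ for $l\ge2$.

\subsection{The norm constraint}\label{sec:norm}
\citet{dai} assume $\|W_l\|_1\le B$ and $\|W_l\|_\infty\le B$. Whether these are entrywise or induced norms, one of them bounds the absolute sum of the row vector $W_L$. Every function in the class then satisfies $|f|\le B\sqrt{2/D_L}\to0$, so no nonzero target can be estimated consistently. The condition has to be changed. The Frobenius bound is the constrained form of the $\ell_2$ penalty in their paper, and it is the finite-feature counterpart of their RKHS norm bound.

\subsection{Alignment of weights and frequencies}
Here is the mechanism in informal terms. Any $m/8$ frequencies fixed in advance form a matrix with a right inverse of norm $O(m^{-1/2})$. A weight matrix of bounded norm can therefore send separately chosen signals of size $T$ to about $m/T^2$ features. These features contribute an output of amplitude $\sqrt{m/D}/T$. The machine thus produces oscillations of frequency $T$ at polynomial cost, whereas the Gaussian RKHS charges a cost exponential in $T^2$.

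\section{Statistical Estimation}\label{sec:est}

\subsection{Definitions}
The quantities $d\ge1$, $L\ge2$ and $B>0$ are fixed. Constants $c,C>0$ may depend on them, on the assumption below and on the noise law. We write $a\lesssim b$ if $a\le b\log^Cn$ for large $n$, and $a\approx b$ if $a\lesssim b\lesssim a$. The Euclidean norm is $|\cdot|$. The norms of $L^2(\mu)$, of $L^2$ under the uniform law, and of $L^2$ under the empirical design are $\|\cdot\|_\mu$, $\|\cdot\|$ and $\|\cdot\|_n$.

\begin{assumption}\label{as}
The $x_i$ are uniform on $\mathcal X$. The $\xi_i$ are independent of them and follow a fixed sub-Gaussian law with mean zero and variance one. There are constants $C_0\ge1$ and $\beta\ge0$, and integers $m\le D$ depending on $n$, such that $D\ge n$, $D/m\approx n^\beta$, and
\[
D\le D_l\le C_0D\quad(1\le l\le L),\qquad m\le m_l\le\min(C_0m,D_l)\quad(2\le l\le L).
\]
\end{assumption}

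Let $\mathcal H^{\rm comp}$ consist of the compositions $f_L\circ\cdots\circ f_1$ of maps $f_l:\R^{d_l}\to\R^{d_{l+1}}$ whose coordinates lie in the Gaussian RKHS, with squared norms summing to less than $B^2$. The dimensions $d_l\le m_l$ are fixed, with $d_1=d$ and $d_{L+1}=1$. Let $\widehat f$ be any measurable minimizer of $\sum_i(y_i-f(x_i))^2$ over $\M$. Its excess risk is $\mathcal R(\widehat f)=\|\widehat f-f^*\|^2$.

Put $\mathcal J_L=\{2,\ldots,\min(L,3)\}$ if $d\ge2$, and $\mathcal J_L=\{2,\ldots,\min(L,4)\}$ if $d=1$. Define
\begin{equation}\label{eq:kappa}
\kappa_2=\frac{d(1-\beta)}{2d+2},\qquad
\kappa_3=\frac{d\{d+2-(2d+2)\beta\}}{2d^2+4d+4},\qquad
\kappa_4=\frac{4(1-2\beta)}{13},
\end{equation}
and set
\[
\kappa=\max\Big\{0,\ \max_{j\in\mathcal J_L}\kappa_j\Big\},\qquad \eps_n^2=n^{\kappa-1}.
\]
We have $\kappa_3>\kappa_2$ exactly when $\beta<1/(d+2)$. For $d=1$, we have $\kappa_4>\kappa_3$ exactly when $\beta<1/28$. Always $\kappa<1/2$, and $\kappa>0$ exactly when $\beta<1$.

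\subsection{Convergence rates of least squares}

\begin{theorem}\label{th:ls}
Let Assumption~\ref{as} hold.
\begin{enumerate}
\item[(a)] For every $f^*\in\mathcal H^{\rm comp}$, with probability tending to one, $\mathcal R(\widehat f)\lesssim n^{\kappa-1}$.
\item[(b)] If $\beta<1$ and $f^*=0$, then with probability tending to one, $\mathcal R(\widehat f)\gtrsim n^{\kappa-1}$.
\end{enumerate}
\end{theorem}

Three comments are in order. First, the architecture of \citet{dai} with $D_l\simeq n\log n$ has $\beta=0$. Table~\ref{tab} lists the resulting rates. Since bounded noise is allowed, their bounded-loss hypothesis can be met. Their rate $n^{-1}$ therefore fails by a power of $n$ for the class \eqref{eq:M}. For example, when $d=4$ the rate is $n^{-3/5}$ with two layers and $n^{-7/13}$ with more.

\begin{table}[ht]
\centering
\caption{The exponent $1-\kappa$ of the risk $n^{-(1-\kappa)}$ when $m=D$.}\label{tab}
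\renewcommand{\arraystretch}{1.6}
\begin{tabular}{c|ccc}
\hline
 & $L=2$ & $L=3$ & $L\ge4$\\ \hline
$d=1$ & $3/4$ & $7/10$ & $9/13$\\
$d\ge2$ & $\frac{d+2}{2d+2}$ & $\frac{d^2+2d+4}{2d^2+4d+4}$ & $\frac{d^2+2d+4}{2d^2+4d+4}$\\ \hline
\end{tabular}
\end{table}

Second, the loss is caused by the architecture. For $\beta\ge1$, part (a) gives $\mathcal R(\widehat f)\lesssim n^{-1}$ on the same targets. Together with part (b), this shows that least squares is nearly parametric throughout $\mathcal H^{\rm comp}$ if and only if $\beta\ge1$. With $n\log n$ features, hidden dimension $n^\eta$ is too large for every $\eta>0$.

Third, depth affects the exponent only when $\beta<1/(d+2)$. A fourth layer affects it only when $d=1$ and $\beta<1/28$, and further layers never do.

\subsection{The minimax rate over the machine}
No other estimator does better, beyond logarithms, on the whole class $\M$.

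\begin{theorem}\label{th:mm}
Let Assumption~\ref{as} hold with $\beta<1$ and Gaussian noise. On an event for the features whose probability tends to one, and conditionally on the features,
\[
\inf_{\widetilde f}\sup_{f^*\in\M}\mathbb P\Big(\|\widetilde f-f^*\|^2\ge \frac{n^{\kappa-1}}{\log^Cn}\Big)\ge\frac12,\qquad
\sup_{f^*\in\M}\mathbb P\Big(\|\widehat f-f^*\|^2> n^{\kappa-1}\log^Cn\Big)=o(1).
\]
The infimum is over all estimators.
\end{theorem}

\section{Complexity of the Machine}\label{sec:comp}

Both theorems follow from an entropy bound and a construction that attains it. Let $\gamma^2=(m/D)\log(eD/m)$, so that $\gamma\le1$ and $\gamma^2\approx n^{-\beta}$. Put
\[
(p_2,a_2)=\Big(\frac{2d}{d+2},1\Big),\quad
(p_3,a_3)=\Big(\frac{2d(d+2)}{d^2+2d+4},\frac{2d+2}{d+2}\Big),\quad
(p_4,a_4)=\Big(\frac89,2\Big).
\]
Then $p_j<2$ and $\kappa_j=p_j(1-a_j\beta)/(2+p_j)$. Entropy means the logarithm of the covering number.

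\begin{proposition}\label{pr:ent}
Under Assumption~\ref{as}, there is an event $\mathcal E$ for the features, with probability tending to one, on which the following holds. For every probability measure $\mu$ on $\mathcal X$ and every $\delta\in(0,1]$, the $\delta$-entropy of $\M$ in $L^2(\mu)$ is at most
\[
C\log^C(e/\delta)\Big\{1+\sum_{j\in\mathcal J_L}(\gamma^{a_j}/\delta)^{p_j}\Big\}.
\]
\end{proposition}

The proof writes each layer as an analytic part plus $\gamma$ times a rough part. The rough part is covered by repeated subsampling, which builds on Maurey's method \citep{pisier} and its multiscale uses \citep{makovoz,carl,siegel}. We cover many outputs of a layer at once, because they share the features below them. The role of this sharing in deep networks is stressed by \citet{chen}.

For the converse, let $T_1$ be the largest power of two not exceeding $n^{\kappa/d}$. Let $\mathcal I=\{1,\ldots,T_1\}^d$ and $N=|\mathcal I|$, so that $N$ has the order of $n^\kappa$. The functions $e_k(x)=\sqrt2\cos(2\pi k^\top x)$, $k\in\mathcal I$, are orthonormal. Write $f_\theta=N^{-1/2}\sum_{k\in\mathcal I}\theta_ke_k$.

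\begin{proposition}\label{pr:con}
Let Assumption~\ref{as} hold with $\beta<1$. There are constants $c>0$ and $C_1\ge1$ such that the following holds with $\eps=\eps_n\log^{-C_1}n$. Let $\mu$ be a nonrandom probability measure on $\mathcal X$. Let $\theta$ be a random vector, independent of the features, with $\E e^{u^\top\theta}\le e^{C|u|^2}$ for all $u$. Then, with probability $1-o(1)$ uniformly over such $\mu$ and laws of $\theta$, some $f\in\M$ satisfies
\[
\|f-\eps f_\theta\|_\mu\le\eps n^{-c}.
\]
\end{proposition}

The construction splits the frequencies into nested blocks, as in the fast Fourier transform \citep{cooley}. A few aligned features in each layer combine the blocks. The remaining features behave like the kernel and pass $x$ to the next layer. Taking $\theta$ to be the Fourier coefficients of the noise gives a machine that fits the noise. We then compare its fit with the best fit available near zero, in the manner of \citet{chatterjee}.

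\section{Conclusion}\label{sec:concl}
For Gaussian MLKMs with Frobenius-bounded weights and at least $n$ features per layer, the worst-case rate of least squares is governed by the number of features per hidden coordinate. We have found its exponent at every fixed depth. The corresponding exponents for Mat\'ern features remain open. So does the question of how much of the loss can be avoided by a data-driven norm bound or by early stopping.

\appendix

\section{Proof of Proposition~\ref{pr:ent}}

We use the following bounds \citep{davidson}. The largest singular value of an $s\times q$ standard Gaussian matrix exceeds $\sqrt q+\sqrt s+t$ with probability at most $e^{-t^2/2}$. If $s\le q$, the smallest is below $\sqrt q-\sqrt s-t$ with probability at most $e^{-t^2/2}$.

Let $\Omega_{l,S}$ have rows $\omega_{lk}^\top$, $k\in S$. Let $\mathcal E$ be the event that
\begin{equation}\label{eq:event}
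\|\Omega_{l,S}\|_{\rm op}^2\le C\{m_l+|S|\log(eD_l/|S|)\}\quad\text{for all $l$ and all nonempty $S$}.
\end{equation}
Taking $t^2=4|S|\log(eD_l/|S|)$ bounds its failure probability by $\sum_l\sum_{s\le D_l}(eD_l/s)^{-s}\to0$. On $\mathcal E$ each $\phi_l$ is $C$-Lipschitz, and $|\phi_l|\le\sqrt2$ always.

\subsection{An analytic part and a rough part}
Let $\A$ be the set of real functions on $\mathcal X$ that extend holomorphically to the polydisc $\{\max_j|z_j|<2\}$ with modulus at most one. Their Taylor coefficients are at most $2^{-|\alpha|}$. Truncating and rounding shows that $\A$ has $\delta$-entropy at most $C\log^{d+1}(e/\delta)$ in the supremum norm.

Let $\G\supset\A$ be a convex symmetric set of real functions, with gauge $\|\cdot\|_\G$. A \emph{list over $\G$} is a countable collection $P=(\eta_s,\pi_s)_s$ with $\eta_s\in\operatorname{span}\G$, $\pi_s>0$ and $\sum_s\pi_s\le1$. Repetitions are allowed. With $t_s=1+\|\eta_s\|_\G$, define
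\[
\T(P)=\Big\{\sum_sc_se^{\ii\eta_s}:\ c_s\in\mathbb C,\ \sum_s|c_s|^2t_s^2/\pi_s\le1\Big\}.
\]
We need four properties.
\begin{enumerate}
\item[(i)] If $P'$ contains $P$ with its weights multiplied by $u$, then $\T(P)\subset u^{-1/2}\T(P')$.
\item[(ii)] Let $P*P'$ have entries $(\eta_s+\eta'_{s'},\pi_s\pi'_{s'})$. Then $\T(P)\cdot\T(P')\subset\T(P*P')$, because $1+\|\eta+\eta'\|_\G\le(1+\|\eta\|_\G)(1+\|\eta'\|_\G)$.
\item[(iii)] Let $P_0$ have entries $k^\top x$, $k\in\mathbb Z^d$, with weights proportional to $(1+|k|)^{-d-1}$. Every holomorphic function bounded by one on the polydisc lies in $C\T(P_0)$. To see this, multiply it by a fixed smooth cutoff equal to one on $\mathcal X$ and expand in a Fourier series.
\item[(iv)] If $\G\subset C\G'$ with $C\ge1$, then $\T(P)$ formed over $\G$ lies in $C$ times $\T(P)$ formed over $\G'$.
\end{enumerate}

The only \emph{family of level $1$} is $\A$. A \emph{family of level $l$} is a set $\A+\gamma\re\T(P)$, where $P$ is a list over a family of level $l-1$. Cauchy--Schwarz gives $\sum_s|c_s|t_s\le1$. By induction, the members of all families of level at most $L$ are bounded by $C$ and $C$-Lipschitz.

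Write $\Phi_1=\phi_1$ and $\Phi_l=\phi_l(W_{l-1}\Phi_{l-1})$.

\begin{lemma}\label{le:str}
On $\mathcal E$, for any weights as in \eqref{eq:M}, there are families $\G_l$ of level $l$ such that $v^\top\Phi_l\in C\G_l$ whenever $|v|\le1$, and $\G_{l-1}\subset C\G_l$.
\end{lemma}

\begin{proof}
For every fixed $A$,
\begin{equation}\label{eq:exp}
\frac1{D_l}\sum_{k\le D_l}\exp\Big\{A\sqrt{\log(eD_l/k)}\Big\}\le C_A .
\end{equation}
By \eqref{eq:event}, the $k$th largest of the $|\omega_{1k}|^2$ is at most $C\log(eD_1/k)$. On the polydisc, $|\cos(\omega^\top z+b)|\le e^{2\sqrt d|\omega|}$. Cauchy--Schwarz and \eqref{eq:exp} settle the case $l=1$.

Let $l\ge2$. Put $\eta_k=\omega_{lk}^\top W_{l-1}\Phi_{l-1}$ and $t_k=1+\|\eta_k\|_{\G_{l-1}}$. By induction, $t_k\le1+C|W_{l-1}^\top\omega_{lk}|$. Order the features so that $t_k$ decreases. Since $\|\Omega_{l,S}W_{l-1}\|_F\le B\|\Omega_{l,S}\|_{\rm op}$, the event \eqref{eq:event} gives
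\[
\sum_{k\le m}t_k^2\le C\gamma^2D,\qquad t_k^2\le C\log(eD_l/k)\quad(k>m).
\]
Let $P^{\rm top}$ have entries $\eta_k$, $k\le m$, with weights $t_k^2/\sum_{j\le m}t_j^2$. The contribution of these $m$ features to $v^\top\Phi_l$ lies in $C\gamma\re\T(P^{\rm top})$.

For $k>m$, write $\eta_k=t_k(g_0+\gamma g_1)$ with $g_0\in\A$. Here $g_1=0$ if $l=2$. Otherwise $g_1\in\re\T(P_{l-1})$, where $P_{l-1}$ is the list defining $\G_{l-1}$. In that case $g_1\in\T(\bar P)$, where $\bar P$ has entries $(\pm\eta,\pi/2)$ for $(\eta,\pi)\in P_{l-1}$. Expand
\[
\cos(\eta_k+b)=\cos(t_kg_0+b)+\re\Big\{e^{\ii(t_kg_0+b)}\sum_{j\ge1}\frac{(\ii t_k\gamma)^j}{j!}g_1^j\Big\}.
\]
The first term lies in $e^{t_k}\A$. Let $P'$ concatenate the lists $P_0*\bar P^{*j}$, $j\ge1$, with weights multiplied by $2^{-j}$. This list does not depend on $k$ or $v$. By (i)--(iii) and $\gamma\le1$, the second term lies in $C\gamma e^{3t_k}\re\T(P')$. By \eqref{eq:exp}, $\sqrt{2/D_l}\sum_{k>m}|v_k|e^{3t_k}\le C$. So the features $k>m$ contribute an element of $C\{\A+\gamma\re\T(P')\}$.

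Finally, use (iv) and $\G_{l-2}\subset C\G_{l-1}$ to regard $P'$ and $P_{l-1}$ as lists over $\G_{l-1}$. Let $P_l$ concatenate $P^{\rm top}$, $P'$ and $P_{l-1}$ with weights divided by three, omitting the last two if $l=2$. Then $\G_l=\A+\gamma\re\T(P_l)$ has both properties.
\end{proof}

\subsection{Covering many outputs at once}
Give $\mathbb C^k$ the norm $|a|_*=|a|/\sqrt k$, and give $k$-tuples of functions the associated $L^2(\mu)$ norm. Let $H_l(\delta,k)$ be the $\delta$-entropy of the union of $\G^k$ over all families $\G$ of level $l$. Let $H'_l(\delta,k)$ be that of the union of $(\re\T(P))^k$ over all lists $P$ over families of level $l-1$. Then $H_1(\delta,k)\le Ck\log^{d+1}(e/\delta)$, and
\begin{equation}\label{eq:split}
H_l(\delta,k)\le H_1(\delta/2,k)+H'_l(\delta/(2\gamma),k).
\end{equation}
The last term vanishes when $\delta\ge2\gamma$.

\begin{lemma}\label{le:sam}
For an integer $I\ge0$ and $r_i=4^{I-i}$,
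\[
H'_l\big(C(I+1)2^{-I},k\big)\le C(I+1)^2\max_{0\le i\le I}\min\big\{k2^{id},\ kr_i+H_{l-1}(2^{-i},r_i)\big\}.
\]
\end{lemma}

\begin{proof}
Call $\psi=t^{-1}e^{\ii tg}$ an atom of $\G$ if $t\ge1$ and $g\in\G$. Atoms are bounded by one and $C$-Lipschitz.

We first build a codebook for $r_i$-tuples of atoms of a common family of level $l-1$. Partition the tuples $(g_s)$ into $\exp H_{l-1}(2^{-i},r_i)$ cells of diameter $2^{1-i}$. The profiles $u\mapsto t^{-1}e^{\ii tu}$ are $1$-Lipschitz. On $[-C,C]$ they split into at most $C4^i$ classes of uniform diameter $2^{-i}$, with all $t>2^{i+1}$ in one class. Choose one tuple of atoms for each nonempty combination of a cell and $r_i$ classes. Replace it by a step function on the dyadic cubes of side $2^{-i}$, using its values at their centers. This gives a codebook $\mathcal C_i$ of accuracy $C2^{-i}$ with
\[
\log|\mathcal C_i|\le H_{l-1}(2^{-i},r_i)+C(i+1)r_i .
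\]

Take $F\in(\re\T(P))^k$. Its coefficient vectors $c_s\in\mathbb C^k$ satisfy $\sum_s|c_s|_*t_s\le1$. Hence $F=\re\E[a\psi]$ for a random pair $(a,\psi)$, where $|a|_*\le1$ and $\psi$ is an atom of one family. In a Hilbert space, the average of $r$ independent copies of $Z$ has mean squared error at most $\E\|Z\|^2/r$. So there is a sample $S_0$ of $r_0$ pairs whose average of $a\psi$ is within $2^{-I}$ of $\E[a\psi]$.

Given $S_i$, let $\psi^{(i)}$ denote the codeword of its atoms in $\mathcal C_i$. By the same inequality, we can choose a subsample $S_{i+1}$ of $r_{i+1}$ entries, with replacement, that changes the average of $a(\psi-\psi^{(i)})$ by at most $C2^{-i}r_{i+1}^{-1/2}=2C2^{-I}$. The average of $a(\psi-\psi^{(I)})$ over $S_I$ has norm at most $C2^{-I}$. Telescoping, with $\psi^{(-1)}=0$, gives
\[
\Big\|F-\re\sum_{i=0}^IF_i\Big\|_\mu\le C(I+1)2^{-I},\qquad
F_i=\frac1{r_i}\sum_{S_i}a\,(\psi^{(i)}-\psi^{(i-1)}).
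\]

We cover the possible $F_i$ at radius $2^{-I}$ in two ways. First, $F_i$ is bounded by two and constant on $2^{id}$ cubes, which gives entropy at most $C(I+1)k2^{id}$. Second, it is determined by two codewords, the positions of $S_i$ in $S_{i-1}$, and $r_i$ vectors $a$. This gives entropy at most $C(I+1)(B_i+B_{i-1})$, where $B_i=kr_i+H_{l-1}(2^{-i},r_i)$ and $B_{-1}=0$. To finish, use
\[
\min(k2^{id},B_i+B_{i-1})\le\min(k2^{id},B_i)+2^d\min(k2^{(i-1)d},B_{i-1})
\]
and sum over $i$.
\end{proof}

\subsection{Solving the recursion}
For $U\ge1$, define
\[
M_2(U,k)=k(\gamma U)^{p_2},\quad
M_3(U,k)=k^{1-p_3/2}(\gamma^{a_3}U)^{p_3},\quad
M_4(U,k)=k^{2/9}(\gamma^2U)^{8/9}.
\]
We claim that $H_l(1/U,k)\le C\log^C(eU)\{k+\sum_{j\in\mathcal J_l}M_j(U,k)\}$, with $\mathcal J_1$ empty. This holds for $l=1$. It also holds when $\gamma U\le1/2$, by \eqref{eq:split}.

Otherwise, apply Lemma~\ref{le:sam} with the least $I$ for which its radius is at most $1/(2\gamma U)$. Then $V=2^I\le C\gamma U\log(eU)$. By induction, it suffices to treat $1\le T\le V$ and $r=(V/T)^2$, and to bound the minimum of $kT^d$ with each of $kr$ and $M_j(T,r)$, $j\in\mathcal J_{l-1}$. We bound a minimum by a weighted geometric mean.
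\begin{itemize}
\item We have $\min(kT^d,kV^2/T^2)\le kV^{p_2}$.
\item We have $M_2(T,r)=\gamma^{p_2}V^2T^{p_2-2}$ and $p_3(d+2-p_2)=2d$. Its geometric mean with $kT^d$, giving it weight $p_3/2$, is $k^{1-p_3/2}(\gamma^{p_2/2}V)^{p_3}$. Note that $a_3=1+p_2/2$.
\item We have $M_3(T,r)=\gamma^{a_3p_3}V^{2-p_3}T^{2p_3-2}$. If $d\ge2$, then $p_3>1$ and this is at most $(\gamma^{a_3}V)^{p_3}$. If $d=1$, it equals $(\gamma V)^{8/7}T^{-2/7}$. Its geometric mean with $kT$, giving it weight $7/9$, is $k^{2/9}(\gamma V)^{8/9}$.
\item We have $M_4(T,r)=\gamma^{16/9}(VT)^{4/9}\le(\gamma^2V)^{8/9}$.
\end{itemize}
Since $\gamma\le1\le k$, each bound is at most $C\log^C(eU)M_j(U,k)$ for some $j\in\mathcal J_l$. This proves the claim. Taking $k=1$ and applying Lemma~\ref{le:str} proves Proposition~\ref{pr:ent}. \qed

\section{Proof of Proposition~\ref{pr:con}}

Write $\Lambda=\log n$. Call an error \emph{negligible} if it is $O(n^{-A})$ for every $A$.

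\subsection{Scales and blocks}
Choose the number $J$ of nontrivial levels and exponents $s_i$ by the first applicable case:
\begin{itemize}
\item If $d=1$, $L\ge4$ and $\beta<1/28$, take $J=3$, $s_2=3\kappa/4-\beta$ and $s_3=\kappa/2-\beta$.
\item If $L\ge3$ and $\beta<1/(d+2)$, take $J=2$ and $s_2=(2\kappa/d-\beta)/(d+2)$.
\item Otherwise take $J=1$.
\end{itemize}
In each case $\kappa=\kappa_{J+1}$. Put $s_0=(1-\kappa)/2$ and $s_1=\kappa/d$. Then $s_0>s_1>\cdots>s_J>0$. Let $T_i$ be the largest power of two not exceeding $n^{s_i}$. Set $r_J=T_J^d$, and $r_i=(T_1/T_{i+1})^d$ for $1\le i<J$. Substitution of \eqref{eq:kappa} gives
\begin{equation}\label{eq:bal}
r_iT_i^2\,D/m\approx T_{i-1}^2,\qquad 1\le i\le J .
\end{equation}
When $J=3$, we have $s_0=9\kappa/8+\beta$ and $\kappa>8\beta$, so that
\begin{equation}\label{eq:cont}
2s_2>s_0 .
\end{equation}

For $1\le i\le J$, partition $\mathcal I$ into \emph{level-$i$ blocks} $Q=k_Q+\{1,\ldots,T_i\}^d$. Define
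\[
h_Q(x)=T_i^{-d/2}\sum_{k\in Q}\theta_ke^{2\pi\ii(k-k_Q)^\top x}.
\]
Then $f_\theta=\sqrt2\re h_{\mathcal I}$. If $Q$ has level $i<J$, summing over its sub-blocks of level $i+1$ gives
\begin{equation}\label{eq:fft}
h_Q(x)=(T_{i+1}/T_i)^{d/2}\sum_{Q'\subset Q}e^{2\pi\ii(k_{Q'}-k_Q)^\top x}h_{Q'}(x).
\end{equation}

With probability $1-o(1)$, we have $\sup_x|h_Q(x)|\le\Lambda$ for every block. This is the argument of \citet{salem}. Each value exceeds $\Lambda/2$ in modulus with probability at most $4e^{-c\Lambda^2}$. Take a union bound over the blocks and a grid of $n^C$ points. When $|\theta|\le n$, the Lipschitz constants are polynomial in $n$, which extends the bound off the grid. Fix such a $\theta$ from now on.

A \emph{unit} is a function $g(x)=\chi^\top x+w(x)$, with linear part $\chi$ and nonlinear part $w$. The units of level $J$ are $2\pi k^\top x$ for $k\in\{1,\ldots,T_J\}^d$. The units of level $i<J$ are
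\[
2\pi(k_{Q'}-k_Q)^\top x+\frac{\nu\,u(x)}{2\Lambda},\qquad u\in\{\re h_{Q'},\im h_{Q'}\},\quad \nu\in\mathbb Z,\ |\nu|\le\Lambda^2,
\]
where $Q'$ ranges over the level-$(i+1)$ blocks and $Q$ is its parent. Level $i$ has $\lesssim r_i$ units, each with $|\chi|\le CT_i$ and $\sup|w|\lesssim1$.

For every level-$i$ block $Q$,
\begin{equation}\label{eq:units}
h_Q=\sum_{g\text{ of level }i}c_ge^{\ii g}+\text{negligible},\qquad \sum_g|c_g|^2\lesssim1,
\end{equation}
with the error measured in the supremum norm. For $i=J$, this is the definition of $h_Q$ together with Parseval's identity. For $i<J$, truncate the power series in $t=\arcsin(\sin t)$, whose coefficients are nonnegative and sum to $\pi/2$. For $|t|\le1/2$ this gives
\[
t=\sum_{|\nu|\le\Lambda^2}\alpha_\nu e^{\ii\nu t}+O(2^{-\Lambda^2}),\qquad \sum_\nu|\alpha_\nu|\le\pi/2 .
\]
Apply this to $t=u/(2\Lambda)$ in \eqref{eq:fft}.

\subsection{Passing the input through a layer}

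\begin{lemma}\label{le:pass}
Let $1\gtrsim\lambda\gtrsim1$ with $\lambda\le1$. Let $O$ be an $m_l\times d$ matrix with orthonormal columns, and let $z''(x)$ be orthogonal to those columns. Suppose $(O,z'')$ is independent of a fixed set $S$ of at least $D_l/2$ features of layer $l$. Then there is a matrix $V$ with $\|V\|_F\lesssim1$ such that, with probability $1-O(1/\Lambda)$,
\[
\big\|V\phi_l(\lambda Ox+z''(x))-x\big\|_\mu\lesssim n^{-1/2}+\sup_x|z''(x)|^2 .
\]
\end{lemma}

\begin{proof}
Let $\varrho$ be the convolution of the indicator of $[-\Lambda,\Lambda]^d$ with the $N(0,4I_d)$ density. On $\mathcal X$, $1-\varrho$ is negligible. The map $u\mapsto u\varrho(u)$ is odd, and its Fourier transform is bounded by $C\Lambda^{d+1}(1+|\omega|)e^{-2|\omega|^2}$. By Fourier inversion, $u\varrho(u)=\E[a(G)\sin(G^\top u)]$, where $G\sim N(0,I_d)$ and $|a|\le C\Lambda^{d+1}$.

Define $V$ by
\[
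V\phi_l(z)=-\frac{2}{\lambda|S|}\sum_{k\in S}a(O^\top\omega_{lk})\sin(b_{lk})\cos(\omega_{lk}^\top z+b_{lk}).
\]
Then $\|V\|_F\le C\Lambda^{d+1}/\lambda$. Condition on $(O,z'')$. Averaging $-2\sin b\cos(t+b)$ over $b$ gives $\sin t$, and $O^\top\omega_{lk}$ is independent of $\omega_{lk}^\top z''(x)$. So at $z=\lambda Ox+z''(x)$ the sum has mean $x\varrho(\lambda x)e^{-|z''(x)|^2/2}$ and variance $\lesssim1/D\le1/n$. Integrate over $\mu$ and apply Markov's inequality.
\end{proof}

\subsection{Assembling the machine}
Since $\beta<1$, we have $m\gtrsim n^{1-\beta}\to\infty$. In each layer $l\ge2$, call the first $2\lfloor m_l/16\rfloor$ features \emph{active}, and group them into pairs. Split the coordinates of $\R^{m_l}$ into two halves $E'$ and $E''$. This splits the matrix of active frequencies into $\Omega'$ and $\Omega''$. With probability $1-o(1)$, two facts hold in every such layer:
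\begin{itemize}
\item The pseudoinverses $R'$ and $R''$ of $\Omega'$ and $\Omega''$ are right inverses of norm at most $Cm^{-1/2}$.
\item At least $cm$ pairs are \emph{good}, meaning that their phases satisfy $|\sin(b'-b)|\ge1/2$.
\end{itemize}
For a good pair, the identity
\begin{equation}\label{eq:pair}
\cos(g+\varphi)=\frac{\sin(b'-\varphi)\cos(g+b)+\sin(\varphi-b)\cos(g+b')}{\sin(b'-b)}
\end{equation}
produces any phase $\varphi$ with coefficients at most two.

We define ideal inputs $\bar z_l(x)=\lambda_lO_lx+z''_l(x)$ and weights $W_{l-1}$ inductively, starting from $\bar z_1(x)=x$. Layer $l$ is assigned the level $i=L+1-l$. We maintain two properties.
\begin{enumerate}
\item[(A)] The pair $(O_l,z''_l)$ depends only on $\theta$ and the active features of layer $l$. Lemma~\ref{le:pass} applies to it and supplies a matrix $V_l$.
\item[(B)] If $i\le J$, then for each level-$i$ block, $\re h_Q$ and $\im h_Q$ equal $v^\top\phi_l(\bar z_l)$ up to negligible uniform error, for vectors with $|v|\lesssim T_{i-1}$.
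\end{enumerate}
Both hold for $l=1$, where no feature is active and $i=L>J$.

Let $l\ge2$, and let $\lambda=\lambda_l$ be a negative power of $\Lambda$, fixed below. If $i\le J$, assign
\[
M=\lfloor\lambda^4m/(r_iT_i^2)\rfloor
\]
good pairs to each unit of level $i$. By \eqref{eq:bal}, $M\approx D/T_{i-1}^2\gtrsim n^\kappa$, so $M\ge1$. The number of features used is $\lesssim m/T_i^2=o(m)$, so there are enough good pairs. If $i>J$, assign nothing.

Form a matrix $K$, a vector $w(x)$ and a matrix $U$, each with one row per active feature. For an assigned feature, these rows contain the linear part of its unit, the nonlinear part, and the vector that reads the nonlinear part from $\phi_{l-1}(\bar z_{l-1})$. The last is supplied by (B) for layer $l-1$ and has norm $\lesssim T_i$. All other rows are zero, and $U=0$ and $w=0$ when $i\ge J$. With implied constants independent of $\lambda$,
\[
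\|K\|_F^2+\|U\|_F^2\lesssim\lambda^4m,\qquad \sup_x|w(x)|^2\lesssim m/T_i^2\quad(i<J).
\]
We can therefore fix a nonrandom $\lambda$ so small that
\[
\|R'K\|_{\rm op}\le\lambda,\qquad \lambda\|V_{l-1}\|_F+\|R''U\|_F\le B .
\]

The kernel of $\Omega'$ in $E'$ has dimension at least $d$ and is orthogonal to the range of $R'$. Choose a map $A_0$ from $\R^d$ into this kernel with $A_0^\top A_0=\lambda^2I_d-(R'K)^\top R'K$. Set
\[
O_l=(R'K+A_0)/\lambda,\qquad z''_l=R''w,\qquad W_{l-1}=\lambda O_lV_{l-1}+R''U .
\]
Then $O_l$ has orthonormal columns in $E'$, the vector $z''_l$ lies in $E''$, and $\|W_{l-1}\|_F\le B$. Property (A) holds, with $S$ the set of inactive features.

At the ideal input, the active features receive exactly $Kx+w(x)$, so each assigned feature receives its unit. Express the real and imaginary parts of \eqref{eq:units} through \eqref{eq:pair}, dividing each coefficient equally among the $M$ pairs. The resulting vectors have squared norm at most $C(D/M)\sum_g|c_g|^2\lesssim T_{i-1}^2$. This proves (B).

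At the last layer, take the vector $v$ that reads $\re h_{\mathcal I}$ and set $W_L=\sqrt2\,\eps v^\top$. Since $|v|\lesssim T_0\le1/\eps_n$, we have $\|W_L\|_F\le B$ once $C_1$ is large. These weights define a function $f\in\M$.

It remains to compare the actual inputs $z_l$ with the ideal ones. On $\mathcal E$ each map $W_l\phi_l$ is $C$-Lipschitz, so
\[
\|z_{l+1}-\bar z_{l+1}\|_\mu\le C\|z_l-\bar z_l\|_\mu+\|V_l\phi_l(\bar z_l)-x\|_\mu+\text{negligible},\qquad l<L.
\]
For $l<L$ we have $z''_l=0$, unless $J=3$ and $l=L-1$. In that case $\sup|z''_l|^2\lesssim T_2^{-2}$. Lemma~\ref{le:pass} now bounds $\|f-\eps f_\theta\|_\mu$ by a logarithmic multiple of $n^{-1/2}$, plus a logarithmic multiple of $T_2^{-2}$ when $J=3$. By $\kappa>0$ and \eqref{eq:cont}, this is at most $\eps n^{-c}$. \qed

\section{Proofs of Theorems~\ref{th:ls} and~\ref{th:mm}}

\subsection{A local maximal inequality}
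Condition on features in $\mathcal E$. Since $\kappa\ge\kappa_j$, we have $(\gamma^{a_j}/\eps_n)^{p_j}\lesssim n^\kappa=n\eps_n^2$ for $j\in\mathcal J_L$. Fix $p$ with $\max_jp_j<p<2$. Proposition~\ref{pr:ent} bounds the $\delta$-entropy of $\M$, in every $L^2(\mu)$, by
\begin{equation}\label{eq:unif}
K_n^2\,n\eps_n^2\{1+(\eps_n/\delta)^p\},
\end{equation}
where $K_n\ge\log n$ is a power of $\log n$. Put
\[
\Psi(\delta)=K_n\eps_n\delta\{1+(\eps_n/\delta)^{p/2}\},\qquad \langle\xi,g\rangle_n=\frac1n\sum_i\xi_ig(x_i).
\]
We use Dudley's inequality, symmetrization and contraction as in \citet{vdv}. Dudley's inequality gives the following. If a class satisfies \eqref{eq:unif} up to constants and its members have $\|g\|_n\le\delta$, then $\E_\xi\sup_g|\langle\xi,g\rangle_n|\le C\Psi(\delta)$. The same holds with random signs in place of $\xi$.

Let $f^*$ belong to $\mathcal H^{\rm comp}$ or to $\M$. Taking suprema over $g\in(\M-f^*)\cup\{0\}$ with $\|g\|\le\delta$, define
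\[
Z(\delta)=\sup|\langle\xi,g\rangle_n|,\qquad Y(\delta)=\sup\big|\|g\|_n^2-\|g\|^2\big| .
\]
We claim that, for each fixed $A$ and all large $n$,
\begin{equation}\label{eq:local}
\E Z(\delta)+\E Y(\delta)\le C\Psi(\delta)\qquad\text{whenever }\delta\ge\eps_n\log^{-A}n .
\end{equation}
The functions $g$ are uniformly bounded and Lipschitz, so $\|g\|_\infty\le b(\delta):=C\min\{1,\delta^{2/(d+2)}\}$. Considering $\delta\le\eps_n^{1/2}$ and $\delta>\eps_n^{1/2}$ separately shows that $b(\delta)\Psi(\delta)\le\delta^2$ in the stated range.

Let $t=\E\max\{1,\sup\|g\|_n/\delta\}$. Since $\Psi(\delta)/\delta$ decreases, Dudley's inequality gives $\E Z(\delta)\le Ct\Psi(\delta)$. Symmetrization and contraction give $\E Y(\delta)\le Cb(\delta)t\Psi(\delta)$. Hence $t^2\le1+\E Y(\delta)/\delta^2\le1+Ct$. So $t\le C$, which proves \eqref{eq:local}.

\subsection{The upper bounds}
We first find $f_0\in\M$ with $\|f_0-f^*\|=O_p(n^{-1/2})$. If $f^*\in\M$, take $f_0=f^*$.

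If $f^*\in\mathcal H^{\rm comp}$, each layer has the standard representation
\[
f_l(z)=\E\big[a_l(\omega,b)\sqrt2\cos(\omega^\top z+b)\big],\qquad \E|a_l|^2<B^2
\]
\citep[see][]{rudi}. Embed $\R^{d_l}$ in $\R^{m_l}$ by padding with zeros, and let $W_l$ have columns $a_l(\omega_{lk},b_{lk})/\sqrt{D_l}$. By the law of large numbers, $\|W_l\|_F\le B$ with probability tending to one. At each fixed $z\in\R^{d_l}$, we have $\E|W_l\phi_l(z)-f_l(z)|^2\le2B^2/D$. Apply this at the true input of each layer, and use the Lipschitz bound on $\mathcal E$. This gives the required $f_0$.

Write $\widehat g=\widehat f-f^*$ and $g_0=f_0-f^*$. By the definition of $\widehat f$,
\[
\|\widehat g\|_n^2-2\langle\xi,\widehat g\rangle_n\le\|g_0\|_n^2-2\langle\xi,g_0\rangle_n=O_p(1/n).
\]
With probability $1-o(1)$, the right side is at most $K_n\eps_n^2$. Suppose in addition that $\delta/2<\|\widehat g\|\le\delta$ for some $\delta=2^jK_n^2\eps_n$ with $j\ge1$. Then $Y(\delta)+2Z(\delta)\ge\delta^2/8$. By \eqref{eq:local} and Markov's inequality, this last event has probability at most $CK_n\eps_n/\delta$. The sum over $j$ is $O(1/K_n)$. Thus $\|\widehat g\|\le K_n^2\eps_n$ with probability $1-o(1)$.

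This proves Theorem~\ref{th:ls}(a). The bounds are uniform over $f^*\in\M$, so it also proves the second assertion of Theorem~\ref{th:mm}.

\subsection{The lower bound for least squares}
Let $f^*=0$ and $\beta<1$. Then $\widehat f$ maximizes $\Gamma(f)=2\langle\xi,f\rangle_n-\|f\|_n^2$ over $\M$. Define $\theta_k=n^{-1/2}\sum_i\xi_ie_k(x_i)$ for $k\in\mathcal I$.

The empirical Gram matrix $G$ of the $e_k$ satisfies $\E\|G-I_N\|_F^2\le4N^2/n\to0$. We may therefore assume $\|G\|_{\rm op}\le2$. Conditionally on such a design, $\theta$ satisfies the moment condition of Proposition~\ref{pr:con}, and it is independent of the features. Also, $|\theta|^2$ has mean $N$ and variance at most $C(N+N^2/n)$. So with probability $1-o(1)$ we have $N/2\le|\theta|^2\le2N$, and hence
\[
\langle\xi,f_\theta\rangle_n=|\theta|^2/\sqrt{Nn}\ge c\eps_n,\qquad \|f_\theta\|_n\le2 .
\]

Apply Proposition~\ref{pr:con} with $\mu$ the empirical design measure. It gives $f=\eps f_\theta+\Delta\in\M$ with $\|\Delta\|_n\le\eps n^{-c}$. The remainder $\Delta$ depends on the noise, so we bound it uniformly. It lies in $\M-\mathcal V$, where $\mathcal V$ is the $\|\cdot\|_n$-unit ball of the span of the $e_k$. Since $N\le n\eps_n^2$, this class satisfies \eqref{eq:unif} in $\|\cdot\|_n$ up to constants. Dudley's inequality gives
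\[
|\langle\xi,\Delta\rangle_n|=O_p(\Psi(\eps n^{-c}))=o_p(\eps^2).
\]
As $\eps=o(\eps_n)$, we conclude that $\Gamma(\widehat f)\ge\Gamma(f)\ge\eps^2$ with probability $1-o(1)$.

Take $\delta=\eps_n\log^{-A}n$, with $A$ so large that $\Psi(\delta)=o(\eps^2)$. This is possible because $p<2$. If $\|\widehat f\|\le\delta$, then $\Gamma(\widehat f)\le2Z(\delta)$, which is $o_p(\eps^2)$ by \eqref{eq:local}. Hence $\|\widehat f\|>\delta$ with probability $1-o(1)$. This proves Theorem~\ref{th:ls}(b).

\subsection{The minimax lower bound}
Apply Proposition~\ref{pr:con} with $\mu$ uniform on $\mathcal X$ and $\theta$ uniform on $\{-1,1\}^N$. By Fubini's theorem and Markov's inequality, with probability $1-o(1)$ over the features, $\eps f_\theta$ is within $\eps n^{-c}$ of $\M$ for at least half of the sign vectors.

A Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of all sign vectors. Greedy selection therefore gives at least $e^{N/8}/2$ members of $\M$ whose pairwise distances lie between $\eps/2$ and $3\eps$. Under Gaussian noise, the pairwise Kullback--Leibler divergences of the corresponding models are at most $9n\eps^2/2=o(N)$. By Fano's inequality \citep{tsybakov}, every estimator errs by at least $\eps/4$, with probability at least $1/2$, at one of these functions. This completes the proof of Theorem~\ref{th:mm}. \qed

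\begin{thebibliography}{99}

\bibitem[Bickel et~al.(2018)]{bickel}
Bickel, P.~J., Kur, G., and Nadler, B. (2018). Projection pursuit in high dimensions. \emph{Proceedings of the National Academy of Sciences}, 115.

\bibitem[Carl(1997)]{carl}
Carl, B. (1997). Metric entropy of convex hulls in Hilbert spaces. \emph{Bulletin of the London Mathematical Society}, 29.

\bibitem[Chatterjee(2014)]{chatterjee}
Chatterjee, S. (2014). A new perspective on least squares under convex constraint. \emph{The Annals of Statistics}, 42.

\bibitem[Chen(2024)]{chen}
Chen, Z. (2024). Neural Hilbert ladders: Multi-layer neural networks in function space. \emph{Journal of Machine Learning Research}, 25.

\bibitem[Cooley and Tukey(1965)]{cooley}
Cooley, J.~W. and Tukey, J.~W. (1965). An algorithm for the machine calculation of complex Fourier series. \emph{Mathematics of Computation}, 19.

\bibitem[Dai and Zhong(2024)]{dai}
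Dai, X. and Zhong, H. (2024). Multi-layer kernel machines: Fast and optimal nonparametric regression with uncertainty quantification. arXiv:2403.09907.

\bibitem[Davidson and Szarek(2001)]{davidson}
Davidson, K.~R. and Szarek, S.~J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume~1.

\bibitem[Golowich et~al.(2018)]{golowich}
Golowich, N., Rakhlin, A., and Shamir, O. (2018). Size-independent sample complexity of neural networks. In \emph{Conference on Learning Theory}.

\bibitem[Huang et~al.(2026)]{huang}
Huang, S., Fiorito, L., Rosasco, L., and Poggio, T. (2026). Learning sparse compositional functions with norm-constrained neural networks. arXiv:2605.25608.

\bibitem[Klusowski and Barron(2017)]{klusowski}
Klusowski, J.~M. and Barron, A.~R. (2017). Minimax lower bounds for ridge combinations including neural nets. arXiv:1702.02828.

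\bibitem[Ma and Yang(2026)]{ma}
Ma, S. and Yang, Y. (2026). Minimax rates for learning spectral Barron functions by deep ReLU neural networks. arXiv:2609.39020.

\bibitem[Makovoz(1996)]{makovoz}
Makovoz, Y. (1996). Random approximants and neural networks. \emph{Journal of Approximation Theory}, 85.

\bibitem[Mohammadigohari and Sang(2026)]{gkl}
Mohammadigohari, M. and Sang, P. (2026). Gaussian kernel ladders: Cumulative depth, adaptive selection, and finite realization. arXiv:2612.42374.

\bibitem[Nakhleh and Nowak(2026)]{nakhleh}
Nakhleh, J. and Nowak, R.~D. (2026). Deep neural variation spaces: A unifying perspective on depth and complexity. arXiv:2607.05546.

\bibitem[Pisier(1981)]{pisier}
Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique.

\bibitem[Rahimi and Recht(2007)]{rahimi}
Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel machines. In \emph{Advances in Neural Information Processing Systems}, volume~20.

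\bibitem[Rudi and Rosasco(2017)]{rudi}
Rudi, A. and Rosasco, L. (2017). Generalization properties of learning with random features. In \emph{Advances in Neural Information Processing Systems}, volume~30.

\bibitem[Salem and Zygmund(1954)]{salem}
Salem, R. and Zygmund, A. (1954). Some properties of trigonometric series whose terms have random signs. \emph{Acta Mathematica}, 91.

\bibitem[Siegel and Xu(2024)]{siegel}
Siegel, J.~W. and Xu, J. (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. \emph{Foundations of Computational Mathematics}, 24.

\bibitem[Tsybakov(2009)]{tsybakov}
Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[van der Vaart and Wellner(1996)]{vdv}
van der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\end{thebibliography}

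\end{document}
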